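# On the Cost of Composition in Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism selects one of $m$ candidates under $\epsilon$-differential privacy (DP) with error $O(\log m/\epsilon)$. Leeman and Manurangsi asked what error is possible when the data can be reached only through the Laplace mechanism and the privacy costs are added up. The best published bound is $O(\log^2 m/\epsilon)$. We show that the answer, in the worst case over selection problems and neighboring relations, is $\Theta(\log m\,\log\log m/\epsilon)$. In particular, Laplace noise and composition cannot replace the exponential mechanism. The upper bound uses only the signs of bounded queries in its main loop. The lower bound comes from an information inequality that holds for every mechanism with an ex-post privacy guarantee. It covers vector-valued queries and fully adaptive budgets, and it holds for ordinary counting queries whenever $\epsilon\le(\log m)^{-\Omega(1)}$. We also determine the optimal error when the budget is split equally among $k$ arbitrary pure DP mechanisms. For $k\le\log\log m$, all $k$ together are no better than one of them, up to a constant factor.

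## 1 INTRODUCTION

Differential Privacy (DP) (Dwork et al., 2006) owes much of its success to modularity. An analyst can build a private algorithm from simple steps, record the cost of each, and report the sum. For pure DP, the standard step adds Laplace noise to a low-sensitivity query. A system that offers only this step is easy to implement and audit, so it is natural to ask what such a system gives up.

Private selection is the basic test case. There are $m$ candidates, each with a low-sensitivity loss, and the goal is to find one whose loss is nearly minimal. The exponential mechanism (McSherry and Talwar, 2007) and Report Noisy Max (Dwork and Roth, 2014) have error $O(\log m/\epsilon)$. Neither is analyzed by composition. Report Noisy Max does add Laplace noise, but its guarantee depends on keeping the noisy values hidden.

Steinke (2025) asked whether selection can be carried out with noisy answers to low-sensitivity queries alone, and proposed a binary search over the candidates. For Gaussian noise, Leeman and Manurangsi (2026) came within a factor $(\log\log m)^{O(1)}$ of the exponential mechanism. They left the Laplace case open. There, binary search gives error $O(\log^2m/\epsilon)$, and they note that their technique does not seem to improve on it.

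Our ex-post accounting follows the analysis of Gaussian selection mechanisms by Lebensold, Precup and Balle (2024). They fix a single output and study its probability as a function of the bounded query values. The worst-case change of its logarithm is the *ex-post* cost of that output, and they add such costs along an interaction. Our lower bound extends to small steps charged in this way. For a fixed output, the log-probability is itself a query, and its sensitivity is the ex-post cost. If every low-sensitivity query concentrates under a prior on datasets, then a cheap output can only multiply the analyst's information by a small factor. Selection needs about $\log m$ nats, and reaching that from a constant takes $\log\log m$ doublings.

**Contributions.** We settle the question of Leeman and Manurangsi for algorithms that, like theirs, work for any neighboring relation. The optimal error with Laplace noise is $\Theta(\log m\log\log m/\epsilon)$ (Corollary 10). The algorithm runs in polynomial time and uses scalar queries. The lower bound allows vector queries of any dimension. For counting queries with the usual neighboring relation, we prove the lower bound with $\log\min\{\log m,1/\epsilon\}$ in place of $\log\log m$. This is tight when $\epsilon\le(\log m)^{-a}$ for a fixed $a>0$.

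The obstruction is not specific to Laplace noise. Any algorithm that matches the exponential mechanism must spend a constant fraction of its budget on one step, even when costs are charged ex-post (Theorem 9).

Lastly, we show that $k$ arbitrary steps of cost $\epsilon/k$ have optimal error
$$\Theta\Big(\frac{\log m}{\epsilon}\big(\sqrt k+\min\{k,\log\log m\}\big)\Big)$$
(Theorem 11).

## 2 PRELIMINARIES

Logarithms are natural, and $L=\log m$ throughout. Asymptotic notation hides only absolute constants, which we have not optimized.

**Differential Privacy.** Datasets belong to a set $\mathcal X$ with a symmetric neighboring relation $D\simeq D'$. A query $q:\mathcal X\to\mathbb R^d$ has *sensitivity* $\Delta$ if $\|q(D)-q(D')\|_1\le\Delta$ for all neighbors. We describe a mechanism by its output densities $p(o\mid D)$.

**Definition 1** (Ex-Post DP; Ligett et al., 2017). A mechanism is *ex-post DP* with cost function $\epsilon_{\rm p}:\mathcal O\to[0,\infty]$ if
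$$p(o\mid D)\le e^{\epsilon_{\rm p}(o)}\,p(o\mid D')$$
for all $D\simeq D'$ and all $o$ of finite cost. It is *$\epsilon$-DP* if this holds with the constant function $\epsilon$.

**Selection.** An *instance* consists of $(\mathcal X,\simeq)$ and losses $\ell_1,\dots,\ell_m:\mathcal X\to\mathbb R$, each of sensitivity 1. The error of candidate $y$ is
$$\operatorname{err}(y,D)=\ell_y(D)-\min_z\ell_z(D).$$
In a *counting instance*, $D$ is a binary matrix with $n$ rows and $m$ columns, neighbors differ in one row, and $\ell_y(D)$ is the number of zeros in column $y$.

The *optimal error* of a class of algorithms is the worst case, over instances, of the best achievable value of $\sup_D\mathbb E\operatorname{err}(Y,D)$. The algorithm may depend on the instance.

**Composition.** We consider algorithms whose privacy cost is obtained by addition.

**Definition 2** (Composed Algorithm). A *composed algorithm* draws a seed independently of the data and takes at most $T$ steps, where $T$ is any finite number. At step $t$, it uses the seed and the earlier outputs to choose a mechanism and a valid cost function. It runs the mechanism on $D$ with fresh randomness, sees the output $o_t$, and is charged the cost $\epsilon_t$ of that output. Its answer $Y$ is a function of the seed and the outputs. Its *total cost* is $\sum_t\epsilon_t$.

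This is the accounting rule of pure DP filters (Rogers et al., 2016) and of the ex-post filter of Lebensold et al. (2024). A mechanism with hidden state, such as one run of Above Threshold, counts as a single step. Two kinds of step deserve names.

**Definition 3** (Laplace Steps and Width). A *Laplace step* takes a query $q:\mathcal X\to\mathbb R^d$ of sensitivity $\Delta$ and adds independent $\mathrm{Lap}(\sigma)$ noise to each coordinate. Its cost is $\Delta/\sigma$. A *Laplace algorithm with budget $\epsilon$* takes only Laplace steps and always has total cost at most $\epsilon$.

A step of *width $d$* and cost $\eta$ evaluates $d$ scalar queries of sensitivity 1, each with values in an interval, and applies a kernel $p(o\mid v)$ to the vector $v$ of values. The kernel is defined on the product of the intervals. It satisfies $p(o\mid v)\le e^\eta p(o\mid v')$ whenever $\|v-v'\|_\infty\le1$.

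Adding any pure DP noise to a real-valued query is a step of width one. Gaussian Report Noisy Max on $d$ bounded queries, with the pure DP guarantee of Lebensold et al. (2024), is a step of width $d$. Our baseline is the following.

**Theorem 4** (Steinke, 2025; see Leeman and Manurangsi, 2026, Section 1.2). *Every instance has a Laplace algorithm with budget $\epsilon$ and expected error $O(L^2/\epsilon)$.*

## 3 TIGHT BOUNDS FOR COMPOSED SELECTION

We first describe a one-bit primitive and the algorithm built from it. The algorithm doubles its information in every stage, and the lower bound shows that this rate cannot be improved. All proofs are in Appendix A.

### 3.1 Warm-Up: One Bit from a Bounded Query

**Lemma 5.** *Let $q:\mathcal X\to[-g,g]$ have sensitivity $\Delta$, let $\sigma\ge g$, and let $A=\operatorname{sign}(q(D)+Z)$. Releasing $A$ is $(\Delta/\sigma)$-DP if $Z\sim\mathrm{Lap}(\sigma)$, and $(2\Delta/\sigma)$-DP if $Z\sim\mathcal N(0,\sigma^2)$. In both cases, if $|q(D)|=g$, then*
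$$\mathbb E[A\cdot\operatorname{sign}q(D)]\ge \frac{g}{2\sigma}.$$

The Gaussian case is the simplest form of the bounded-query argument of Lebensold et al. (2024), with the worst case at the end of the range. Either noise can be used in Algorithm 1 below. We state it with Laplace noise.

With $\sigma=g$, a bit held with margin $g$ can be read with constant advantage at cost $O(\Delta/g)$. A budget of $O(\Delta)$ therefore buys about $g$ bits.

### 3.2 Selection with Laplace Noise

We perturb the losses with public exponential noise and try to identify the candidate $y^\star$ with the best perturbed score. On average, at most $e^{u}$ candidates score within $u$ of $y^\star$. Suppose $y^\star$ leads all surviving candidates by a margin $g$. Then we can afford to learn a constant multiple of $g$ random bits about its identity. These bits eliminate every rival within $2g$, so the margin doubles.

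> **Algorithm 1: Margin Doubling**
>
> **input:** dataset $D$; scale $\alpha>0$; cap $\eta>0$ on the cost of a step.
>
> 1. As part of the seed, draw independent $G_1,\dots,G_m\sim\mathrm{Exp}(1)$. Define $s_y(D)=G_y-\alpha\ell_y(D)$. Set $S=[m]$.
> 2. For $j=1,\dots,J$, where $J=\lceil\log_2L\rceil+5$:
>    - Set $g_j=2^{j-6}$, $\ \sigma_j=\max\{g_j,2\alpha/\eta\}$ and $N_j=\lceil4160\,\sigma_j^2/g_j\rceil$.
>    - For $i=1,\dots,N_j$, draw a uniform $\chi_i\in\{\pm1\}^m$. Let $q_i(D)$ be
>      $$\max_{y\in S:\,\chi_i(y)=1}s_y(D)-\max_{y\in S:\,\chi_i(y)=-1}s_y(D),$$
>      clipped to $[-g_j,g_j]$. Obtain $A_i=\operatorname{sign}(q_i(D)+\mathrm{Lap}(\sigma_j))$.
>    - Keep in $S$ only those $y$ with $\sum_iA_i\chi_i(y)\ge N_jg_j/(4\sigma_j)$.
> 3. Output the first element of $S$, or candidate 1 if $S$ is empty.

An empty maximum is $-\infty$, and we set $q_i=0$ if $S$ is empty. Algorithm 1 returns $y^\star$ with probability at least $15/16$. Running it at geometrically decreasing scales gives a bound on the expected error, even for unbounded losses.

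**Theorem 6** (Upper Bound). *Let $m\ge16$ and $0<\eta\le\epsilon$. Every instance has an algorithm made of scalar Laplace steps with expected error*
$$O\Big(\frac L\epsilon\Big(\log L+\sqrt{\epsilon/\eta}\Big)\Big).$$
*The costs of the steps are fixed in advance. Each is at most $\eta$, and their sum is at most $\epsilon/2$. Given the loss values, the running time is polynomial in $m$ and $\epsilon/\eta$.*

### 3.3 An Ex-Post Information Bound

For lower bounds, we take $\mathcal X$ to be finite with a connected neighboring graph, and we draw $D$ from a prior.

**Definition 7** (Concentrated Prior). Let $R,b\ge1$. A distribution $\pi$ on $\mathcal X$ is *$(R,b)$-concentrated* if the following hold.

- **(C1)** For every scalar query $f$ of sensitivity 1 and every $|\lambda|\le1/R$, we have $\log\mathbb E_\pi e^{\lambda(f-\mathbb E_\pi f)}\le b\lambda^2R^2$.
- **(C2)** For every vector query $f$ of sensitivity 1, we have $\mathbb E_\pi\|f-\mathbb E_\pi f\|_2^2\le bR^2$.

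Let $\pi_t$ be the posterior of $D$ given the seed and the first $t$ outputs. We measure the analyst's information by $K_t=\mathrm{KL}(\pi_t\|\pi)$.

**Theorem 8** (Ex-Post Information Bound). *Let $D\sim\pi$, where $\pi$ is $(R,b)$-concentrated, and let $B\ge b$. For every composed algorithm,*
$$(K_t+B)\prod_{s\le t}(1-R\epsilon_s)_+$$
*is a supermartingale with respect to the seed and the outputs.*

The theorem makes no assumption on the mechanisms. An output of cost at most $1/(2R)$ can, on average, at most double $K_t+B$. The bound becomes empty at cost $1/R$. This is unavoidable, since one call to the exponential mechanism with cost of order $1/R$ already achieves error $O(RL)$.

Laplace steps and steps of small width have no such threshold. We show in Lemma 14 that, for a slightly larger $B$, they multiply $K_t+B$ by at most $1+R\epsilon_t$ on average. Together, the two facts give our main lower bound.

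**Theorem 9** (Lower Bound). *There are absolute constants $c,C,R_0,m_0>0$ with the following property. Let $m\ge m_0$ and $0<\epsilon\le1$, and let either*

*(a) $\Lambda=L$, or*

*(b) $\Lambda=\min\{L,1/\epsilon\}$.*

*Suppose $\max\{1/2,R_0\epsilon\}\le\tau\le\frac18\log\Lambda$. Call a run of a composed algorithm **admissible** if its total cost is at most $\epsilon$ and each step satisfies at least one of these conditions:*

- *it is a Laplace step, of any dimension;*
- *it has width at most $e^{\sqrt L}$;*
- *its realized cost is at most $\epsilon/(2\tau)$.*

*Then there is an instance such that every composed algorithm has a dataset $D$ with*
$$\Pr\Big[\text{the run is admissible and }\operatorname{err}(Y,D)\le\frac{c\,\tau L}{\epsilon}\Big]\le C\Lambda^{-1/4}.$$
*In case (b), the instance is a counting instance.*

Take $\tau$ to be a large constant. For large $\Lambda$, the theorem says that error $O(L/\epsilon)$ requires a single wide, non-Laplace step that spends a constant fraction of the budget. Only realized costs enter the statement. It therefore also applies to repeated Gaussian Above Threshold with ex-post accounting, whose cost function is unbounded.

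Taking $\tau=\frac18\log\Lambda$ in Theorem 9 and $\eta=\epsilon$ in Theorem 6 answers the question of Leeman and Manurangsi.

**Corollary 10** (Selection with Laplace Noise). *For all sufficiently large $m$ and all $0<\epsilon\le1$, the optimal error of Laplace algorithms with budget $\epsilon$ is*
$$\Theta\Big(\frac{\log m\,\log\log m}{\epsilon}\Big),$$
*whether or not vector queries are allowed. If $\epsilon$ is below an absolute constant, the optimal error on counting instances is $\Omega\big(\epsilon^{-1}\log m\cdot\log\min\{\log m,1/\epsilon\}\big)$.*

The first bound also holds for the model in which the dataset is the loss vector itself and neighbors are at $\ell_\infty$ distance at most 1. Indeed, an algorithm for that model gives an algorithm for every instance.

### 3.4 Splitting the Budget among Arbitrary Mechanisms

Now allow any mechanisms at all, but require the budget to be spent in $k$ equal parts.

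**Theorem 11** (Selection from $k$ Steps). *There is an absolute constant $\epsilon_0>0$ such that the following holds for all sufficiently large $m$, all $0<\epsilon\le\epsilon_0$ and all $k\ge1$. The optimal error of composed algorithms that take $k$ steps, each $(\epsilon/k)$-DP, is*
$$\Theta\Big(\frac L\epsilon\big(\sqrt k+\min\{k,\log L\}\big)\Big).$$
*If also $\epsilon\le1/L$, the same holds on counting instances.*

There are three regimes. For $k\le\log L$, it is optimal to run the exponential mechanism once and discard the other $k-1$ steps. For $\log L\le k\le\log^2L$, the overhead stays at $\log L$. For larger $k$ it is $\sqrt k$, as advanced composition (Dwork et al., 2010) would suggest.

## 4 RELATED WORK

Our results draw on work about selection from noisy queries, ex-post accounting, lower bounds for selection, and concentration of measure.

**Selection from Noisy Queries.** Steinke (2025) posed the problem for Gaussian noise and introduced queries that compare the best loss in two sets. Leeman and Manurangsi (2026) is the closest work to ours. They observed that instances with a large gap are easy, and they create a gap by subsampling and recursion. Algorithm 1 uses both Steinke's queries and their observation, but grows the gap by repeated elimination. Asi et al. (2026) study selection through federated interfaces. The perturbed winner $y^\star$ is the output of Permute-and-Flip (McKenna and Sheldon, 2020; Ding et al., 2021). Our count of its near-ties uses the standard shift argument for exponential noise (Kalai and Vempala, 2005).

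**Ex-Post Privacy and Filters.** Ligett et al. (2017) defined ex-post privacy, and Rogers et al. (2016) introduced filters for adaptively chosen budgets. Lebensold et al. (2024) proved pure and ex-post guarantees for Gaussian mechanisms on bounded queries and proposed a filter that adds ex-post costs. These works certify the privacy of given algorithms. We bound the accuracy of every algorithm whose cost is computed by such addition.

**Lower Bounds for Selection.** Packing arguments give $\Omega(L/\epsilon)$ for pure DP. Bafna and Ullman (2017) and Steinke and Ullman (2017) treat approximate DP. Our counting prior has random column means, as in the latter paper. These bounds apply to the exponential mechanism too, so they cannot separate it from composed algorithms. The same is true of the mutual information bounds of McGregor et al. (2010) and Bun and Steinke (2016), which depend only on the overall privacy guarantee.

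**Concentration of Measure.** That a spectral gap implies exponential concentration is classical (Alon and Milman, 1985). We use the argument of Aida and Stroock (1994). The passage from exponential moments to a transport inequality follows Bobkov and Götze (1999).

## 5 CONCLUSION

Selection through the Laplace mechanism costs a factor $\Theta(\log\log m)$ more than the exponential mechanism. Other scalar noise distributions do not avoid this factor, and neither does ex-post accounting of small steps.

One case is not settled here. If we restrict to datasets whose neighbors differ in one row and hold $\epsilon$ fixed as $m$ grows, our upper and lower bounds differ by a factor of order $\log\log m$. The loss comes from the sampling noise of the rows in Lemma 16(b).

## A PROOFS FROM SECTION 3

We use the standard inequalities of Hoeffding, McDiarmid, Efron–Stein and Pinsker, and the variational inequality
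$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f.\tag{1}$$
All of these can be found in Boucheron et al. (2013).

### A.1 The Upper Bound

*Proof of Lemma 5.* The Laplace guarantee follows by post-processing. For Gaussian noise, $\Pr[A=\pm1]=\Phi(\pm q(D)/\sigma)$, where $\Phi$ is the standard Gaussian CDF. The argument lies in $[-1,1]$. Since $\log\Phi$ is concave, its derivative on this interval is largest at $-1$, where it equals $\Phi'(-1)/\Phi(-1)<2$. This gives the privacy bound.

With $u=g/\sigma\le1$, the expectation in the lemma is $1-e^{-u}$ for Laplace noise and $2\Phi(u)-1$ for Gaussian noise. Both functions are concave on $[0,1]$, vanish at $0$, and exceed $1/2$ at $1$. Hence both are at least $u/2$. ∎

Next we analyze one run of Algorithm 1. Fix $D$, write $s_y=s_y(D)$, and let $y^\star=\arg\max_ys_y$, which is almost surely unique.

**Lemma 12.** *Let $m\ge16$. Algorithm 1 outputs $y^\star$ with probability at least $15/16$, and $\mathbb E\operatorname{err}(y^\star,D)\le(L+1)/\alpha$. Each step costs at most $\eta$, and the total cost is $O(\alpha\log L+\alpha^2/\eta)$.*

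*Proof.* **Cost.** Each $q_i$ has sensitivity $2\alpha$, so a step in stage $j$ costs $2\alpha/\sigma_j\le\eta$. Since $4160\sigma_j^2/g_j\ge130$, we have $N_j\le4200\sigma_j^2/g_j$. Stage $j$ therefore costs at most
$$8400\,\alpha\,\frac{\sigma_j}{g_j}\le8400\,\alpha\Big(1+\frac{2\alpha}{\eta g_j}\Big).$$
Sum over $j$, using $J=O(\log L)$ and $\sum_j1/g_j\le64$.

**Error of $y^\star$.** The $G_y$ are nonnegative, so $\alpha\operatorname{err}(y^\star,D)\le\max_yG_y$. The right side has mean at most $L+1$.

**Near-ties.** For $u>0$, let
$$\Gamma(u)=\#\{y:s_y>s_{y^\star}-u\}=\#\Big\{y:s_y>\max_{z\ne y}s_z-u\Big\}.$$
For every real $t$, we have $\Pr[G_y>t-u]\le e^u\Pr[G_y>t]$. Conditioning on the other $G_z$ and summing over $y$ gives
$$\mathbb E\,\Gamma(u)\le e^u\sum_y\Pr[y^\star=y]=e^u.\tag{2}$$

**Doubling.** For $j\le J$, let $E_j$ be the event that, at the start of stage $j$, the set $S$ contains $y^\star$ and every other $z\in S$ has $s_z\le s_{y^\star}-g_j$. Let $E_{J+1}$ be the event that $S=\{y^\star\}$ at the end. Since $\Gamma\ge1$, (2) gives $\Pr[E_1^c]\le e^{1/32}-1<0.032$.

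Condition on $G$ and on a history in which $E_j$ holds. Then $q_i(D)=g_j\chi_i(y^\star)$ for every $i$ in stage $j$. By Lemma 5, the signs $A_i\chi_i(y^\star)$ are independent with mean at least $g_j/(2\sigma_j)$. For $z\neq y^\star$, the signs $A_i\chi_i(z)$ are independent and uniform, because $A_i$ depends only on $\chi_i(y^\star)$ and the noise.

By Hoeffding's inequality, the probability that $y^\star$ is removed is at most
$$\exp\Big(-\frac{N_jg_j^2}{32\sigma_j^2}\Big)\le e^{-130g_j}.$$
The same bound holds for the probability that a given $z\ne y^\star$ is kept.

For $j<J$, take a union bound over the $\Gamma(2g_j)$ candidates within $2g_j$ of the top, including $y^\star$, and apply (2). For $j=J$, take a union bound over all $m\le e^{2g_J}$ candidates. In both cases,
$$\Pr[E_j\cap E_{j+1}^c]\le e^{-128g_j}=e^{-2^{j+1}}.$$
These terms sum to less than $0.019$. The failure probability is thus less than $0.051<1/16$. ∎

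*Proof of Theorem 6.* Fix $\alpha>0$, to be chosen below. Let $\beta=\min\{\alpha,\eta\}/m$, and let $I$ be the least integer with $16^I\ge\alpha/\beta$.

First query each loss with noise $\mathrm{Lap}(1/\beta)$, and let $V_I$ be the candidate with the smallest answer. Each query costs $\beta\le\eta$, and together they cost at most $\alpha$. The error of $V_I$ is at most twice the largest absolute noise, so its mean is at most $2(L+1)/\beta$.

Then, for $i=I-1,\dots,0$, set $\alpha_i=2^{-i}\alpha$ and proceed as follows.

1. Run Algorithm 1 at scale $\alpha_i$ with fresh randomness. Call its output $Y_i$ and its perturbed winner $y_i^\star$.
2. Let $\sigma=\max\{1/\alpha_i,2/\eta\}$. Query $\ell_{Y_i}-\ell_{V_{i+1}}$ with noise $\mathrm{Lap}(\sigma)$ a total of $\lceil\alpha_i^2\sigma^2\rceil$ times.
3. Set $V_i=Y_i$ if the average answer is negative, and $V_i=V_{i+1}$ otherwise.

The final output is $V_0$.

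Each comparison query costs $2/\sigma\le\eta$. For a given $i$, they cost at most $4\alpha_i^2\sigma\le4\alpha_i+8\alpha_i^2/\eta$ in total. Their average noise $\xi_i$ has variance at most $2/\alpha_i^2$. Moreover,
$$\operatorname{err}(V_i,D)\le\operatorname{err}(y_i^\star,D)+\mathbf 1\{Y_i\ne y_i^\star\}\operatorname{err}(V_{i+1},D)+|\xi_i|.$$
The indicator is independent of $V_{i+1}$. Writing $e_i=\mathbb E\operatorname{err}(V_i,D)$, Lemma 12 gives $e_i\le(L+3)/\alpha_i+e_{i+1}/16$. Hence
$$e_0\le\frac{L+3}{\alpha}\sum_{i\ge0}8^{-i}+16^{-I}\,\frac{2(L+1)}\beta\le\frac{4(L+3)}{\alpha}.$$

The bounds on the costs form geometric series in $i$. The total is therefore at most $C_1(\alpha\log L+\alpha^2/\eta)$ for an absolute constant $C_1$. Choose
$$\alpha=\min\Big\{\frac{\epsilon}{4C_1\log L},\ \sqrt{\frac{\epsilon\eta}{4C_1}}\Big\}.$$
The total cost is then at most $\epsilon/2$, and $e_0$ satisfies the stated bound. Finally, $I$, $J$ and all repetition counts are polynomial in $m$ and $\epsilon/\eta$. ∎

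### A.2 Growth of Information

Let $\pi$ be $(R,b)$-concentrated. Combining (1) with (C1) at $\lambda=1/R$ shows that, for every $\nu\ll\pi$ and every scalar query $f$ of sensitivity $\Delta$,
$$\mathbb E_\nu f-\mathbb E_\pi f\le\Delta R\,\big(\mathrm{KL}(\nu\|\pi)+b\big).\tag{3}$$

We study one step, conditionally on the past. Let $\nu\ll\pi$ be the current posterior and $p(o\mid D)$ the chosen mechanism. Define
$$p_\nu(o)=\mathbb E_{D\sim\nu}\,p(o\mid D),\qquad\nu^o(D)=\frac{\nu(D)\,p(o\mid D)}{p_\nu(o)},$$
and define $p_\pi$ and $\pi^o$ in the same way. Write $K=\mathrm{KL}(\nu\|\pi)$ and $K'=\mathrm{KL}(\nu^o\|\pi)$. Both are bounded, since $\mathcal X$ is finite. In the next two lemmas, expectations over $o$ are under $p_\nu$.

**Lemma 13.** *For any mechanism with cost function $\epsilon_{\rm p}$ and any $B\ge b$,*
$$\mathbb E\big[(1-R\epsilon_{\rm p}(o))_+\,(K'+B)\big]\le K+B.$$

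*Proof.* The joint laws $\nu(D)p(o\mid D)$ and $\pi(D)p(o\mid D)$ have divergence $K$. Applying the chain rule with $o$ first gives
$$K=\mathrm{KL}(p_\nu\|p_\pi)+\mathbb E\,\mathrm{KL}(\nu^o\|\pi^o)\ge\mathbb E\,\mathrm{KL}(\nu^o\|\pi^o).\tag{4}$$

Fix $o$ with $p_\nu(o)>0$ and $\epsilon_{\rm p}(o)<\infty$. The neighboring graph is connected, so $p(o\mid D)>0$ for every $D$. Thus $f(D)=\log p(o\mid D)$ is a query of sensitivity $\epsilon_{\rm p}(o)$. By Jensen's inequality, followed by (3) applied to $\nu^o$,
$$\begin{aligned}
K'&=\mathrm{KL}(\nu^o\|\pi^o)+\mathbb E_{\nu^o}f-\log\mathbb E_\pi e^f\\
&\le\mathrm{KL}(\nu^o\|\pi^o)+\mathbb E_{\nu^o}f-\mathbb E_\pi f\\
&\le\mathrm{KL}(\nu^o\|\pi^o)+R\epsilon_{\rm p}(o)\,(K'+B).
\end{aligned}$$
Rearranging, and using that $\mathrm{KL}(\nu^o\|\pi^o)+B$ is nonnegative, we get
$$(1-R\epsilon_{\rm p}(o))_+\,(K'+B)\le\mathrm{KL}(\nu^o\|\pi^o)+B.$$
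This also holds when the cost is infinite. Take expectations and use (4). ∎

Theorem 8 follows by applying Lemma 13 with $\nu=\pi_{t-1}$ at each step.

**Lemma 14.** *Consider a step of constant cost $\eta$, where $R\eta\le\tau$. Suppose it is a Laplace step or has width $d\le e^{\sqrt L}$. If $B\ge b(1+\tau)+\sqrt L+2$, then*
$$\mathbb E[K'+B]\le(1+R\eta)(K+B).$$

*Proof.* The difference $\mathbb EK'-K$ is the mutual information between $D\sim\nu$ and $o$. So, for any distribution $Q$ on outputs,
$$\mathbb EK'-K\le\mathbb E_{D\sim\nu}\,\mathrm{KL}\big(p(\cdot\mid D)\,\|\,Q\big).\tag{5}$$
Let $q$ be the vector of queries used by the step, and let $\bar q=\mathbb E_\pi q$. Take $Q$ to be the output law when the query value is $\bar q$.

*Laplace step.* Rescale so that the noise is $\mathrm{Lap}(1)$ and $q$ has sensitivity $\eta$. The divergence in (5) equals
$$H(D)=\sum_jh\big(q_j(D)-\bar q_j\big),\qquad h(u)=|u|+e^{-|u|}-1.$$
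The function $h$ is 1-Lipschitz, so $H$ is a scalar query of sensitivity $\eta$. Also $h(u)\le u^2/2$, so (C2) gives $\mathbb E_\pi H\le bR^2\eta^2/2\le R\eta\cdot b\tau$. By (3),
$$\mathbb E_\nu H\le R\eta\,(K+b+b\tau)\le R\eta\,(K+B).$$

*Step of width $d$.* Let $W=\|q(D)-\bar q\|_\infty$. The segment from $\bar q$ to $q(D)$ lies in the domain of the kernel. Cutting it into $\lceil W\rceil$ pieces shows that the divergence in (5) is at most $\eta(W+1)$. By (C1), $\mathbb E_\pi e^{W/R}\le2d\,e^b$. Then (1) gives $\mathbb E_\nu W\le R(K+b+\log 2d)$. Since $R\ge1$ and $\log2d+1\le\sqrt L+2$, the right side of (5) is again at most $R\eta(K+B)$. ∎

### A.3 Hard Instances

We use two published facts.

- **(F1)** There is a constant $\kappa\ge1$ such that, for every large $m$, some connected 4-regular graph on $m$ vertices satisfies $\operatorname{Var}f(x)\le\kappa^2\,\mathbb E(f(x)-f(x'))^2$ for all $f$. Here $(x,x')$ is a uniformly random directed edge (Hoory et al., 2006).
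- **(F2)** If $X$ has independent $\mathrm{Exp}(1)$ coordinates, then $\operatorname{Var}F(X)\le4\,\mathbb E\|\nabla F(X)\|_2^2$ for every Lipschitz $F$ (Bobkov and Ledoux, 1997).

The next lemma converts such variance bounds into exponential moments.

**Lemma 15** (Aida and Stroock, 1994). *Let $f$ be a bounded random variable with mean zero, and let $Z(\lambda)=\mathbb Ee^{\lambda f}$. Suppose $\operatorname{Var}(e^{\lambda f/2})\le a^2\lambda^2Z(\lambda)$ for all $\lambda$. Then $\log Z(\lambda)\le3a^2\lambda^2$ for $|\lambda|\le1/(2a)$.*

*Proof.* The hypothesis says that $(1-a^2\lambda^2)Z(\lambda)\le Z(\lambda/2)^2$. Since $-\log(1-u)\le\frac43u$ on $[0,1/4]$, we get $\log Z(\lambda)\le\frac43a^2\lambda^2+2\log Z(\lambda/2)$. Iterate, and note that $2^j\log Z(\lambda/2^j)\to\lambda\,\mathbb Ef=0$. The resulting bound is $\frac83a^2\lambda^2$. ∎

**Lemma 16.** *There are absolute constants $c,R_0,m_0>0$ such that, for $m\ge m_0$ and $R\ge R_0$, there exist*

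*(a) an instance with an $(R,1)$-concentrated prior, and*

*(b) a counting instance with an $(R,1+L/R)$-concentrated prior.*

*In both cases $\mathcal X$ is finite and connected, and every candidate $y$ satisfies*
$$\pi\{D:\operatorname{err}(y,D)\le cRL\}\le e^{-cL}.\tag{6}$$

*Proof.* Take $R_0=\max\{4,2\kappa\}$.

**(a)** Let $r=\lfloor R/(2\kappa)\rfloor\ge R/(4\kappa)$. In the graph from (F1), replace every edge by a path of length $r$. The vertices of the new graph are the datasets, and adjacency is the neighboring relation. The candidates are the $m$ original vertices, $\ell_y$ is the distance to $y$, and $\pi$ is uniform on the original vertices.

A query $f$ of sensitivity 1 changes by at most $r$ across an original edge. For scalar $f$, which we may take to be centered,
$$\big(e^{\lambda f(x)/2}-e^{\lambda f(x')/2}\big)^2\le\frac{\lambda^2r^2}{4}\big(e^{\lambda f(x)}+e^{\lambda f(x')}\big).$$
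By (F1), Lemma 15 applies with $a=\kappa r\le R/2$, which proves (C1). For vector $f$, sum (F1) over the coordinates and use $\|\cdot\|_2\le\|\cdot\|_1$. The total variance is at most $\kappa^2r^2\le R^2$, which proves (C2).

In the original graph, at most $2\cdot3^{L/4}$ vertices lie within distance $L/4$ of $y$. This is at most $\sqrt m$ for large $m$. At every other original vertex, the error of $y$ exceeds $rL/4\ge RL/(16\kappa)$. This proves (6).

**(b)** Let $n=\lfloor RL/2\rfloor\ge RL/4$ and $r=n/L\le R/2$. Draw independent $X_1,\dots,X_m\sim\mathrm{Exp}(1)$, and set
$$\theta_y=\frac14+\frac{\min\{X_y,L\}}{2L}\in\Big[\frac14,\frac34\Big].$$
Given $X$, draw all entries independently with $D_{iy}\sim\mathrm{Bernoulli}(\theta_y)$. Let $\pi$ be the law of $D$.

Let $P_x$ be the law of one row given $X=x$. For $x,x'$ with column means $\theta,\theta'$,
$$\mathrm{KL}(P_x\|P_{x'})\le\sum_y\frac{(\theta_y-\theta_y')^2}{\theta'_y(1-\theta'_y)}\le\frac{4\|x-x'\|_2^2}{3L^2}.$$
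By Pinsker's inequality, $P_x$ and $P_{x'}$ are within total variation distance $\|x-x'\|_2/L$.

Let $f$ be a scalar or vector query of sensitivity 1, and let $F(x)=\mathbb E[f(D)\mid X=x]$. Coupling each of the $n$ rows optimally gives
$$\|F(x)-F(x')\|_1\le r\,\|x-x'\|_2.\tag{7}$$

For scalar $f$, (7) and (F2) show that Lemma 15 applies to $F(X)-\mathbb EF(X)$ with $a=r$. Given $X$, the rows are independent, so McDiarmid's bound gives $\mathbb E[e^{\lambda(f(D)-F(X))}\mid X]\le e^{\lambda^2n/8}$. Hence, for $|\lambda|\le1/R$,
$$\log\mathbb E_\pi e^{\lambda(f-\mathbb E_\pi f)}\le\lambda^2\Big(3r^2+\frac n8\Big)\le\Big(1+\frac LR\Big)\lambda^2R^2.$$
This proves (C1).

For vector $f$, (7) shows that $\sum_j\omega_jF_j$ is $r$-Lipschitz for every sign vector $\omega$. Averaging its squared gradient norm over uniform $\omega$ gives $\sum_j\|\nabla F_j\|_2^2\le r^2$ almost everywhere. By (F2), $\sum_j\operatorname{Var}F_j(X)\le4r^2$. By the Efron–Stein inequality, $\sum_j\operatorname{Var}(f_j\mid X)\le n/2$. The total variance is at most $4r^2+n/2\le(1+L/R)R^2$, which proves (C2).

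Finally, fix $y$. Except with probability $e^{-L/2}+\exp(-m^{1/4})$, we have $X_y\le L/2$ and $X_z\ge3L/4$ for some $z$. In that case $\theta_z-\theta_y\ge1/8$. Given such an $X$, Hoeffding's inequality yields
$$\operatorname{err}(y,D)\ge\sum_i(D_{iz}-D_{iy})>\frac n{16}\ge\frac{RL}{64},$$
except with probability $e^{-n/512}\le e^{-L/512}$. This proves (6) for small $c$ and large $m_0$. ∎

### A.4 The Lower Bound

*Proof of Theorem 9.* Let $R=\tau/\epsilon\ge R_0$, and draw $D\sim\pi$ from the corresponding instance of Lemma 16. In case (a), $b=1$. In case (b), $b=1+L\epsilon/\tau\le1+2L\epsilon$. In both cases $b\le3L/\Lambda$. Set
$$B=b(1+\tau)+\sqrt L+2.$$
Since $1+\tau\le\sqrt\Lambda$ and $\Lambda\le L$, we have $B\le6L/\sqrt\Lambda$.

We give each step a weight $w_t$.

- For a Laplace step or a step of width at most $e^{\sqrt L}$, let $w_t=e^{-2R\epsilon_t}\,\mathbf 1\{\epsilon_t\le\epsilon\}$.
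- For any other step, let $w_t=e^{-2R\epsilon_t}\,\mathbf 1\{R\epsilon_t\le1/2\}$.

Which rule applies is determined by the past. We claim that
$$\mathbb E[w_t(K_t+B)\mid\text{seed},o_1,\dots,o_{t-1}]\le K_{t-1}+B.$$
Under the first rule, $\epsilon_t$ is also determined by the past, and the claim follows from Lemma 14. Under the second, it follows from Lemma 13, because $e^{-2u}\le1-u$ on $[0,1/2]$.

Since $K_0=0$, we obtain $\mathbb E[(K_T+B)\prod_tw_t]\le B$. Here we pad short runs with trivial steps of cost zero. Let $\mathcal A$ be the event that the run is admissible. On $\mathcal A$, every indicator equals one and $\prod_tw_t\ge e^{-2\tau}$. Therefore
$$\mathbb E[(K_T+B)\mathbf 1_{\mathcal A}]\le Be^{2\tau}\le6L\,\Lambda^{-1/4}.\tag{8}$$

Let $S_y=\{D:\operatorname{err}(y,D)\le cRL\}$. Apply (1) to the function $cL\,\mathbf 1_{S_y}$ and use (6). For every $y$, this gives
$$cL\,\pi_T(S_y)\le K_T+\log2\le K_T+B.$$
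Both $Y$ and $\mathcal A$ are determined by the seed and the outputs. By (8),
$$\Pr[\mathcal A\text{ and }D\in S_Y]=\mathbb E[\pi_T(S_Y)\mathbf 1_{\mathcal A}]\le\frac6c\,\Lambda^{-1/4}.$$
This bound holds on average over $D\sim\pi$, so it holds for some fixed $D$. ∎

*Proof of Corollary 10.* The upper bound is Theorem 6 with $\eta=\epsilon$. For the lower bounds, take $\tau=\frac18\log\Lambda$ in Theorem 9. Once $\Lambda$ exceeds an absolute constant, this choice is allowed and $C\Lambda^{-1/4}\le1/2$. Every run of a Laplace algorithm with budget $\epsilon$ is admissible. So on some dataset, its error exceeds $cL\log\Lambda/(8\epsilon)$ with probability at least $1/2$. ∎

### A.5 Selection from $k$ Steps

*Proof of Theorem 11.* Write $\eta=\epsilon/k$.

**Upper bound.** One call to the exponential mechanism with budget $\eta$ has expected error $O(kL/\epsilon)$.

Alternatively, take the algorithm of Theorem 6 with cap $\eta$. Group its consecutive steps greedily into blocks of cost at most $\eta$. Given the seed and the past, each block is an $\eta$-DP mechanism by basic composition. Any two consecutive blocks together cost more than $\eta$, and the total cost is at most $k\eta/2$. If there are $N\ge2$ blocks, then $\lfloor N/2\rfloor<k/2$, so $N\le k$. The expected error is $O((\log L+\sqrt k)L/\epsilon)$.

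The better of these two algorithms achieves the stated bound.

**Lower bound.** Take $\epsilon_0=1/(4R_0)$. First apply Theorem 9 with $\tau=\min\{k/2,\frac18\log L\}$. Every step has cost $\epsilon/k\le\epsilon/(2\tau)$, so every run is admissible. For large $m$, the expected error is therefore $\Omega(\min\{k,\log L\}\,L/\epsilon)$. If $\epsilon\le1/L$, then $\Lambda=L$ in case (b) as well, so this bound holds on counting instances.

For the $\sqrt k$ term, use Lemma 16 with $R=\sqrt k/(4\epsilon)\ge R_0$. We have $b=1$ in case (a), and $b\le5$ in case (b) when $\epsilon\le1/L$.

Let $\mathsf P$ be the joint law of $D\sim\pi$, the seed and the outputs. Let $\mathsf P_0$ be the joint law in which each step is instead run on a fresh dataset drawn from $\pi$. Under $\mathsf P_0$, the dataset $D$ is independent of the seed and the outputs. So (6) gives $\mathsf P_0[D\in S_Y]\le e^{-cL}$.

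For any step and any possible output $o$, the query $f=\log p(o\mid\cdot)$ has sensitivity $\eta\le1/R$. By (C1),
$$\mathbb E_{D\sim\pi}\log\frac{p_\pi(o)}{p(o\mid D)}=\log\mathbb E_\pi e^{f-\mathbb E_\pi f}\le b\eta^2R^2.$$
Summing over the $k$ steps gives $\mathrm{KL}(\mathsf P_0\|\mathsf P)\le kb\eta^2R^2=b/16\le5/16$. By Pinsker's inequality,
$$\mathsf P[D\in S_Y]\le e^{-cL}+0.4\le\frac12$$
for large $m$. Hence, on some dataset, the expected error is at least $cRL/2=\Omega(\sqrt k\,L/\epsilon)$.

The optimal error is a worst case over instances, so it is at least the larger of the two lower bounds, and hence at least half their sum. ∎
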